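# How many modes can a low-rank Ising model have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koehler, Lee and Vuong showed that the Glauber dynamics for an approximately rank-$r$ Ising model on $n$ spins has at most $n^{O(r)}$ small eigenvalues, and that this number controls the sample size for data-based initialization. In the standard examples, the number of modes does not grow with $n$. We determine the worst case. For positive semidefinite interactions of fixed rank $r$ and norm at most any fixed $\beta>1$, the largest possible number of eigenvalues below $1/T$ is
$$(n/T)^{r/2}+(n/\ln T)^{r/3}$$
up to logarithmic factors. For $n^{4r}\le T\le e^{cn}$ this is sharp up to constants. The upper bound allows arbitrary external fields and an additional interaction satisfying Dobrushin's condition. As a consequence, data-based initialization run for a sufficiently large polynomial time needs $\Theta((n/\ln n)^{r/3}/\varepsilon^2)$ samples in the worst case. If the interaction has rank $r$ and entries of size $O(1/n)$, then $O((\ln n)^r/\varepsilon^2)$ samples suffice.

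## 1 Introduction

The Curie–Weiss model is the textbook example of slow mixing caused by multimodality. It belongs to the family of Ising models
$$\pi(x)\propto \exp\Big(\tfrac12\langle x,Jx\rangle+\langle h,x\rangle\Big),\qquad x\in\{\pm1\}^n,$$
in which $J$ has low rank and bounded norm. This family also contains block models and Hopfield networks with finitely many patterns. Its bottlenecks come from the wells of a free energy in $r=\operatorname{rank}J$ variables. In the classical examples the rescaled free energy has a limit, and the number of wells stays bounded as $n$ grows.

The number of modes also has an algorithmic meaning. In *data-based initialization*, one starts a Markov chain at a random member of a set of samples from $\pi$. Koehler, Lee and Vuong [KLV24] proved that about $k/\varepsilon^2$ samples give total variation error $\varepsilon$ when the generator has only $k$ small eigenvalues. For approximately rank-$r$ Ising models they obtained $k\le n^{O(r)}$, using a net of about $n^r$ points. They also observed that $r$ independent Curie–Weiss models force $k\ge 2^r$.

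These bounds leave a basic question open. Can the number of modes grow with $n$ at fixed rank and fixed temperature, and if so, how fast?

**Our contribution.** It can grow polynomially, even arbitrarily close to the critical temperature, and the exponent is $r/3$. We find the worst-case number of slow eigenvalues on every time scale from constant to exponential. This also determines the sample complexity of data-based initialization for these models.

### 1.1 Main results

Let $\mathcal I_n(r,\beta,b)$ be the class of Ising models with an arbitrary field $h$ and
$$J=UU^\top+B,\qquad U\in\mathbb R^{n\times r},\quad \|U\|_{\rm op}^2\le\beta,\quad \max_i\sum_j|B_{ij}|\le b,$$
where $B$ is symmetric with zero diagonal. We call $B$ the *bulk*. The case $b=0$ is the exactly low-rank case. Let $N_\pi(T)$ be the number of eigenvalues of $-\mathscr L$ in $[0,1/T)$, where $\mathscr L$ generates the continuous-time Glauber dynamics.

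Throughout, $r\ge1$, $\beta>1$ and $0\le b<1$ are fixed, and $n$ is large. The positive constants $c,C$ depend only on the fixed parameters and may change from line to line.

**Theorem (Theorems 3 and 9, combined).** *For $C\le T\le e^{cn}$, up to a factor $C(\ln n)^{4r/3}$,*
$$\max_{\pi\in\mathcal I_n(r,\beta,b)}N_\pi(T)\approx \Big(\frac nT\Big)^{r/2}+\Big(\frac n{\ln T}\Big)^{r/3}.$$
*For $n^{4r}\le T\le e^{cn}$, the maximum is $\Theta((n/\ln T)^{r/3})$. The lower bounds hold with $B=0$.*

Thus the count falls from $n^{r/2}$ to $n^{r/3}$ as $T$ increases to $n^{1/3}$. It then stays essentially constant over all polynomial times, and it becomes bounded only at $T=e^{\Theta(n)}$. The threshold $\beta>1$ cannot be lowered: if $\beta<1$ and $B=0$, the spectral gap is at least $1-\beta$ [EKZ22].

**Data-based initialization.** Let $\hat\pi_m$ be the empirical measure of $m$ independent samples from $\pi$, and let $P_t=e^{t\mathscr L}$.

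**Theorem (Theorem 12, simplified).** *For $n^{4r+1}\le T\le e^{cn}$ and every $m\ge 1$,*
$$\sup_{\pi\in\mathcal I_n(r,\beta,b)}\mathbb E\operatorname{TV}(\hat\pi_mP_T,\pi)=\Theta\left(\min\left\{1,\sqrt{\frac{(n/\ln T)^{r/3}}m}\right\}\right).$$

So the sample size $n^{\Theta(r)}$ in [KLV24] is inherent to the method, even if the dynamics are known exactly. In comparison, $O(n^2/\varepsilon^2)$ samples suffice information-theoretically to learn any Ising model [DMR20].

**Small couplings.** The extremal models have couplings of very different sizes. The next result shows that large couplings are necessary, which explains why the classical examples behave differently.

**Theorem (Theorem 13, simplified).** *If $B=0$ and $\max_iJ_{ii}\le\theta/n$ with $\theta\ge1$, then $N_\pi(n^{4r})\le C(\sqrt\theta\ln n)^r$. The factor $\theta^{r/2}$ is optimal for $\theta\le(n/\ln n)^{2/3}$.*

**Remark (More general bulks).** The bulk in [KLV24] satisfies a spectral condition instead of Dobrushin's. For that class, Proposition 8 and Theorem 9 show that the optimal count is $\tilde\Theta(n^{r/2})$ at a large constant $T$, which is the time scale considered there. At long times we only place the exponent between $r/3$ and $r/2$. We do not know its value for that class.

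### 1.2 Other related work

**Data-based initialization.** Guarantees for mixtures were obtained independently in [HMRW24] and extended to modified log-Sobolev inequalities in [GHKO25]. These results take the number of components as given. Risteski and Vuong [RV26] study the computational hardness of learning to sample from Ising models. Our lower bound concerns one algorithm and is unconditional.

**Metastability in mean-field models.** Sharp results are known for random fields [BBI09] and for rank-one couplings taking finitely many values [BHM22]. Hopfield networks have spurious states whose number grows with the rank [AGS85]. See [PS26] for recent work on mixing within a phase. Ellis and Newman [EN78] studied free energies that are flat to a finite order at a point. Our construction needs a free energy that is flat on an interval.

**Low-rank decompositions.** We use the Hubbard–Stratonovich transform as in [KLR22, KLV24]. The transfer of functional inequalities between spins and auxiliary field follows [BB19]. Bounding eigenvalues by barrier heights goes back to [HS88].

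**Counting wells.** A univariate mixture of unit Gaussians with means in $[-R,R]$ can have order $R^2$ local maxima [KK22], but shallow maxima need not slow a chain down. Counting deep features by piecewise polynomial approximation is an idea of Yomdin [Yom85]. It was developed for the Sobolev spaces $W^{s,p}$ with $s>r/p$ in [BP+22]. Our free energy has three derivatives controlled in $L^1$, so this condition fails for $r\ge3$. We use cuttings of hyperplane arrangements [CF90, Mat91] to handle every rank.

### 1.3 Technical overview

Suppose first that $J=uu^\top$. The auxiliary field lives on an interval of length $O(\sqrt n)$, and its log-density $\Phi$ satisfies
$$\Phi''(z)=\sum_iu_i^2\operatorname{sech}^2(u_iz+h_i)-1 .$$
This function has total variation at most $2\beta$. A well of depth $D$ and width $\ell$ uses about $D/\ell^2$ of that variation. For $K$ wells of width $\sqrt n/K$, this suggests $K^3D\lesssim n$. A well traps the chain for time $T$ when $D\approx\ln T$.

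**Upper bound.** We show that the Hessian of $\Phi$ changes only as the quantities $\tanh(h_i+\langle u_i,z\rangle)$ change, even in the presence of a bulk. Their level sets are hyperplanes. A cutting then gives $O(K^r)$ simplices, on each of which $\Phi$ is within $O(n/K^3)$ of a quadratic. A quadratic has boundedly many wells on a simplex.

**Lower bound.** The main difficulty is to cancel the term $-1$ in $\Phi''$ to within $o(1/K)$ over an interval of length $c\sqrt n$. We may only add positive bumps, and their heights must sum to barely more than $1$. We do this by successive corrections at finer scales. We then add $K$ groups of strongly coupled spins, which flip one after another as $z$ increases. A fixed point argument gives the resulting wells equal mass.

### 1.4 Organization

Section 2 collects preliminaries. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats data-based initialization, and Section 6 treats small couplings.

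## 2 Preliminaries

### 2.1 Glauber dynamics

The generator is $\mathscr L=\sum_i(E_i-I)$, where $E_i$ is conditional expectation given all spins except the $i$th. Its Dirichlet form is
$$\mathcal E_\pi(f)=\sum_i\mathbb E_\pi\operatorname{Var}(f\mid X_{\sim i})=\sum_{\{x,y\}}\min_{a\in\mathbb R}\big[\pi(x)(f(x)-a)^2+\pi(y)(f(y)-a)^2\big],$$
where the last sum is over edges of the hypercube. In particular, $\mathcal E_\pi(f)$ is concave in $\pi$. We use the min-max principle in two ways.

* If $\pi(f^2)\le T\,\mathcal E_\pi(f)$ for all $f$ satisfying $k$ given homogeneous linear constraints, then $N_\pi(T)\le k$.
* Suppose $k$ functions have disjoint supports, no two joined by an edge. If each has Rayleigh quotient $\mathcal E_\pi(f)/\pi(f^2)<1/T$, then $N_\pi(T)\ge k$.

Dobrushin's condition gives the following property with $\gamma=1-b$, by path coupling [LP17, Theorems 13.1 and 14.6].

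> **(G)** For every external field, the Glauber dynamics with interaction $B$ has spectral gap at least $\gamma$.

### 2.2 The auxiliary field

Let $u_i\in\mathbb R^r$ be the rows of $U$. For $z\in\mathbb R^r$, define the probability measure
$$\mu_z(x)=\exp\Big(\tfrac12\langle x,Bx\rangle+\langle h+Uz,x\rangle-F(z)\Big).$$
Let $X\sim\pi$ and $Z=U^\top X+\xi$, where $\xi$ is an independent standard Gaussian vector. Completing the square shows that $X$ has law $\mu_z$ given $Z=z$. It also shows that $Z$ has density $e^{\Phi}$, where
$$\Phi(z)=F(z)-|z|^2/2+\text{const}.$$

Put $R=2\sqrt{\beta n}$ and $\Omega=[-R,R]^r$. Since $|U^\top x|\le R/2$, every $x$ satisfies
$$\pi(x)\le 2\int_\Omega e^{\Phi(z)}\mu_z(x)\,dz. \tag{1}$$
The gradient of $\ln(e^{\Phi(z)}\mu_z(x))$ is $U^\top x-z$. Hence
$$\ln\big(e^{\Phi(z)}\mu_z(x)\big)\text{ and }\Phi(z)\text{ are }C\sqrt n\text{-Lipschitz on }\Omega. \tag{2}$$

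**Lemma 1.** *Assume (G). Then $0\preceq\nabla^2F\preceq(\beta/\gamma)I$. For a function $f$ on the hypercube, put $g(z)=\mu_z(f)$ and $V(z)=\operatorname{Var}_{\mu_z}f$. Then*
$$|\nabla g|^2\le\frac\beta\gamma V,\qquad \int e^\Phi V\le\frac1\gamma\,\mathcal E_\pi(f).$$

*Proof.* A linear function $\langle a,x\rangle$ has Dirichlet form at most $|a|^2$, so its variance under $\mu_z$ is at most $|a|^2/\gamma$. This bounds $\nabla^2F=\operatorname{Cov}_{\mu_z}(U^\top X)$. By Cauchy–Schwarz it also bounds $\nabla g=\operatorname{Cov}_{\mu_z}(f,U^\top X)$. The last claim follows from $V(z)\le\mathcal E_{\mu_z}(f)/\gamma$ and concavity of the Dirichlet form. ∎

### 2.3 Cuttings

**Theorem 2 (Weighted cutting lemma [CF90, Mat91]).** *Consider finitely many hyperplanes in $\mathbb R^r$ with nonnegative weights, and let $K\ge1$. Then $\mathbb R^r$ can be divided into $O_r(K^r)$ closed cells with disjoint interiors, each an intersection of at most $r+1$ half-spaces, such that the hyperplanes meeting the interior of any one cell carry at most a $1/K$ fraction of the total weight.*

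## 3 Higher-order spectral gap for low-rank models

**Theorem 3.** *Let $\pi\in\mathcal I_n(r,\beta,b)$.*

1. *For $T\ge C$, we have $N_\pi(T)\le C(\ln n)^r\big((n/T)^{r/2}+n^{r/3}\big)$.*
2. *For $n^{4r}\le T\le e^n$, we have $N_\pi(T)\le C(n/\ln T)^{r/3}$.*

### 3.1 Variation of the Hessian

Write $\tau_k(z)=\tanh(h_k+\langle u_k,z\rangle)$. The next lemma rests on a tree bound for third cumulants, in the spirit of classical estimates in the Dobrushin regime [Gro81]. It is important that the weights do not depend on $z$.

**Lemma 4.** *There are weights $w_k\ge0$ with $\sum_kw_k\le 2e^2r\beta/(1-b)^3$ such that, for all $z,z'$,*
$$\|\nabla^2\Phi(z)-\nabla^2\Phi(z')\|_{\rm op}\le\sum_kw_k\,|\tau_k(z)-\tau_k(z')|.$$

*Proof.* Let $A=(|B_{ij}|)$ and $\Gamma=(I-A)^{-1}=I+A\Gamma$. The matrix $\Gamma$ is symmetric and entrywise nonnegative. Its row sums and operator norm are at most $1/(1-b)$. Put $t_{ijk}=2\sum_l\Gamma_{il}\Gamma_{jl}\Gamma_{kl}$, so that
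$$t_{ijk}=\sum_lA_{kl}t_{ijl}+2\Gamma_{ik}\Gamma_{jk}. \tag{3}$$

Consider the Ising model with interaction $B$ restricted to any set of sites, with any field $y$. Write $C_{ij}=\operatorname{Cov}(X_i,X_j)$, $v_k=\operatorname{Var}X_k\le1$ and $\partial_k=\partial/\partial y_k$. We prove by induction on the number of sites that
$$|\partial_k\mathbb EX_i|\le v_k\Gamma_{ik},\qquad|\partial_kC_{ij}|\le v_kt_{ijk}. \tag{4}$$

Let $p=\Pr(X_k=1)$. Then $v_k=4p(1-p)$ and $\partial_kp=v_k/2$. We use superscripts $\pm$ for the laws conditioned on $X_k=\pm1$, which do not depend on $y_k$. Put $d_i=\frac12(\mathbb E^+X_i-\mathbb E^-X_i)$. Then
$$\partial_k\mathbb EX_i=v_kd_i,\qquad C_{ij}=pC^+_{ij}+(1-p)C^-_{ij}+4p(1-p)d_id_j .$$
The conditional laws are the endpoints of the family of models on the remaining sites with fields $y_l+sB_{lk}$, $-1\le s\le1$. Integrating the induction hypothesis along this family gives
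$$|d_i|\le(\Gamma A)_{ik}\le\Gamma_{ik}\quad(i\ne k),\qquad|C^+_{ij}-C^-_{ij}|\le2\sum_lA_{kl}t_{ijl}.$$
The remaining cases are immediate: $d_k=1\le\Gamma_{kk}$, and $C^\pm_{ij}=0$ if $k\in\{i,j\}$. This proves the first part of (4). The second follows from (3) and
$$\partial_kC_{ij}=\frac{v_k}2\Big(C^+_{ij}-C^-_{ij}+4(1-2p)d_id_j\Big).$$

The other spins change the local field at $k$ by at most $b<1$. Hence $\mathbb EX_k=\tanh(y_k+a)$ for some $|a|\le1$, and $v_k\le e^2\operatorname{sech}^2y_k$. Define $w_k=e^2\sum_{i,j}|u_i||u_j|t_{ijk}$.

We have $\nabla^2F(z)=\sum_{i,j}C_{ij}u_iu_j^\top$ at $y=h+Uz$. By (4), the derivative of this matrix in $y_k$ has norm at most $w_k\operatorname{sech}^2y_k$. Each $y_k$ is monotone along the segment from $z$ to $z'$, so integration gives the claimed inequality. Finally,
$$\sum_kw_k=2e^2\sum_l\Big(\sum_i\Gamma_{il}|u_i|\Big)^2\sum_k\Gamma_{kl}\le\frac{2e^2}{(1-b)^3}\sum_i|u_i|^2\le\frac{2e^2r\beta}{(1-b)^3}.\qquad∎$$

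### 3.2 Piecewise quadratic approximation

**Lemma 5.** *For every integer $K\ge1$, the box $\Omega$ is a union of at most $CK^r$ simplices with disjoint interiors and diameter at most $C\sqrt n/K$. On each of them, $\Phi$ is within $Cn/K^3$ of a polynomial of degree at most two.*

*Proof.* For each integer $j$ with $|j|<K$, take the following hyperplanes:

* $\{\tau_k=j/K\}$ with weight $w_k/K$, for each $k$ with $u_k\ne0$;
* $\{z_a/R=j/K\}$ with weight $1/K$, for each coordinate $a$.

The total weight is at most $C$ by Lemma 4. Apply Theorem 2, intersect each cell with $\Omega$, and triangulate. Each cell contributes boundedly many simplices.

Fix one simplex $\Delta$, and let $o_k$ be the oscillation of $\tau_k$ on it. At least $Ko_k-1$ of the hyperplanes belonging to $k$ meet its interior. Therefore $\sum_kw_k(o_k-1/K)\le C/K$, and so $\sum_kw_ko_k\le C/K$. In the same way, each coordinate oscillates by at most $CR/K$.

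By Lemma 4, the Hessian of $\Phi$ varies by at most $C/K$ on $\Delta$. The second-order Taylor polynomial at a point of $\Delta$ thus has error at most $(C/K)(\operatorname{diam}\Delta)^2\le Cn/K^3$. ∎

### 3.3 From wells to eigenvalues

This subsection uses only (G). We keep the notation $g,V$ of Lemma 1.

**Lemma 6.** *Let $S\subset\Omega$ be finite and $D\ge0$. Suppose that for every $z\in\Omega$, the connected component of $z$ in $\{y\in\Omega:\Phi(y)\ge\Phi(z)-D\}$ meets $S$. Then $N_\pi(e^Dn^{3r})\le|S|$.*

*Proof.* Impose the constraints $g(s)=0$ for $s\in S$. Tile $\Omega$ by at most $Cn^r$ closed cubes of side comparable to $n^{-1/2}$. By (2), the function
$$e^{\Phi(y)}V(y)=\min_a\sum_xe^{\Phi(y)}\mu_y(x)(f(x)-a)^2$$
varies by at most a constant factor on each tile. Lemma 1 therefore gives $\max_\Omega e^\Phi V\le Cn^{r/2}\mathcal E_\pi(f)$.

Fix $z\in\Omega$. Following the tiles that meet its component gives a polygonal path from $z$ to $S$ of length at most $Cn^{r-1/2}$. On this path $\Phi\ge\Phi(z)-D-C$. Integrating $|\nabla g|\le C\sqrt V$ along it yields
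$$e^{\Phi(z)}g(z)^2\le Cn^{2r-1}e^D\max_\Omega e^\Phi V .$$
Since $\Omega$ has volume $Cn^{r/2}$, inequality (1) gives
$$\pi(f^2)\le2\int_\Omega e^\Phi(V+g^2)\le Ce^Dn^{3r-1}\mathcal E_\pi(f).\qquad∎$$

**Lemma 7.** *Suppose $\Omega$ is a union of $M$ simplices with disjoint interiors and diameter at most $\ell$. Suppose that on each of them $\Phi$ is within $D$ of a polynomial of degree at most two. Then*

*(a) $N_\pi(e^{2D}n^{3r})\le2^{r+1}M$;*

*(b) $N_\pi\big(Ce^{2D}(1+\ell^2)\big)\le CM(\ln n)^r$.*

*Proof.* Fix a simplex $\Delta$ and its polynomial $Q$.

(a) Mark the vertices of $\Delta$. For each face of positive dimension on which $Q$ is strictly concave, also mark the maximizer of $Q$ on its affine span, if it lies in the face. At most $2^{r+1}$ points are marked.

Let $z$ lie in the relative interior of a face of positive dimension. If $Q$ is strictly concave on that face, move straight toward the maximizer until reaching it or the boundary of the face. Otherwise, $Q$ is convex along some line through $z$ in the face. It is then nondecreasing in one direction along that line, and we follow that direction to the boundary.

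After at most $r$ moves we reach a marked point, and $Q$ has never decreased. Along this path $\Phi\ge\Phi(z)-2D$, so Lemma 6 applies.

(b) Let $\alpha_0,\dots,\alpha_r$ be the barycentric coordinates of $\Delta$, and put $\Delta'=\{\min_j\alpha_j\ge1/n\}$. The homothety taking $\Delta$ to $\Delta'$ has Jacobian at least $1/2$ and moves points by at most $Cn^{-1/2}$. By (1) and (2),
$$\pi(f^2)\le C\sum_\Delta\int_{\Delta'}e^\Phi(V+g^2). \tag{5}$$

We cover $\Delta'$ by parallelepipeds on which $e^Q$ is a product density. For $p\in\Delta'$, define a Euclidean norm by
$$\|z-p\|_p^2=\sum_j\Big(\frac{\alpha_j(z)}{\alpha_j(p)}-1\Big)^2 .$$
Choose a basis that is orthonormal for this norm and diagonalizes $\nabla^2Q$. Let $P_p$ be the cube in this basis with center $p$ and half-side $1/(2\sqrt r)$. It contains the $\|\cdot\|_p$-ball of radius $1/(2\sqrt r)$ about $p$ and lies in the ball of radius $1/2$. In particular, $P_p\subset\Delta$. In terms of $d(p,z)=\max_j|\ln\alpha_j(p)-\ln\alpha_j(z)|$,
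$$\{z:d(p,z)\le1/(8r)\}\subset P_p\subset\{z:d(p,z)\le\ln2\}.$$

Let $p$ range over a maximal $1/(8r)$-separated subset of $(\Delta',d)$. The cubes $P_p$ then cover $\Delta'$, and each point lies in at most $C$ of them. There are at most $C(\ln n)^r$ cubes, because $(\ln\alpha_j(p))_j$ lies in $[-\ln n,0]^{r+1}$ and has a coordinate that is at least $-\ln(r+1)$.

In the coordinates of $P_p$, the polynomial $Q$ is a sum of univariate quadratics. Split $P_p$ into at most $2^r$ boxes $P$ on which each summand is monotone. For a nonincreasing density $\rho$ on $[0,1]$ and a smooth function $\varphi$,
$$\int_0^1(\varphi(t)-\varphi(0))^2\rho(t)\,dt\le\int_0^1\!\!\int_0^t\varphi'(s)^2\rho(s)\,ds\,dt\le\int_0^1\varphi'^2\rho .$$
So every monotone density on $[0,1]$ has Poincaré constant at most $1$. The edges of $P$ have length at most $\ell$. By tensorization, the density proportional to $e^Q$ on $P$ has Poincaré constant at most $r\ell^2$.

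Impose one constraint $\int_Pe^Qg=0$ for each box of each simplex. Lemma 1 then gives
$$\int_Pe^\Phi g^2\le C\ell^2e^{2D}\int_Pe^\Phi V .$$
Summing, and using (5), bounded overlap and Lemma 1, we get $\pi(f^2)\le Ce^{2D}(1+\ell^2)\mathcal E_\pi(f)$. ∎

### 3.4 Proof of the upper bound

*Proof of Theorem 3.* For part 1, apply Lemma 5 with $K=\lceil\max\{n^{1/3},C'\sqrt{n/T}\}\rceil$. The approximation error is $O(1)$. Lemma 7(b) gives
$$N_\pi\big(C(1+n/K^2)\big)\le C(K\ln n)^r.$$
The argument of $N_\pi$ is at most $T$ when $C'$ and $T$ are large enough, and $N_\pi$ is nonincreasing.

For part 2, take $K=\lceil C'(n/\ln T)^{1/3}\rceil$, with $C'$ so large that the error is at most $D=\frac18\ln T$. Then $e^{2D}n^{3r}\le T$, and Lemma 7(a) applies. ∎

Dobrushin's condition entered only through (G) and Lemma 4. Property (G) also holds for the bulks considered in [KLV24], by [EKZ22, AKV24], so the following bounds apply to them.

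**Proposition 8.** *Replace Dobrushin's condition by (G), and let constants depend on $\gamma$. Then $N_\pi(C)\le C(\sqrt n\ln n)^r$. Moreover, $N_\pi(T)\le C(n/\ln T)^{r/2}$ for $n^{4r}\le T\le e^n$.*

*Proof.* Triangulate a uniform grid on $\Omega$ to get $CK^r$ simplices of diameter at most $C\sqrt n/K$. By Lemma 1, $\Phi$ is within $Cn/K^2$ of an affine function on each. Apply Lemma 7(b) with $K=\lceil\sqrt n\rceil$, and Lemma 7(a) with $K=\lceil C'\sqrt{n/\ln T}\rceil$. ∎

## 4 Low-rank models with many modes

**Theorem 9.**

1. *For $n^{1/4}\le T\le e^{cn}$, some $\pi\in\mathcal I_n(r,\beta,0)$ has $N_\pi(T)\ge c(n/\ln T)^{r/3}$.*
2. *For $1\le T\le cn^{1/3}$, some $\pi\in\mathcal I_n(r,\beta,0)$ has $N_\pi(T)\ge c(n/T)^{r/2}$.*

We first work with $J=uu^\top$. We describe a spin by its *slope* $u_i\ge0$ and its *threshold* $a_i$, and set $h_i=-u_ia_i$. Then
$$\Phi'(z)=\sum_iu_i\tanh(u_i(z-a_i))-z .$$
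Unused spins are given slope $0$.

### 4.1 A flat free energy

**Lemma 10.** *Let $\beta_0>1$. There is $c_0>0$ such that the following holds with $L=c_0\sqrt n$, for all $\Lambda\ge1$ and $\kappa\in[0,1]$. There is a collection of at most $n/2$ spins, invariant under $a_i\mapsto-a_i$, with $u_i\le\Lambda/L$ and $\sum_iu_i^2\le\beta_0$, for which*
$$\chi(z):=\sum_iu_i^2\operatorname{sech}^2(u_i(z-a_i))$$
*is at most $1-\kappa+E$ on $\mathbb R$ and at least $1-\kappa-E$ on $[-L,L]$. Here $E=C(\Lambda^{-4/3}+\Lambda^2/L^2)$.*

*Proof.* **Step 1: continuous thresholds.** Let $\eta>0$ be small, and let $v_0$ be a large absolute constant. Define
$$v_j=8^jv_0,\quad d_j=2^{-j-3},\quad\varepsilon_0=10\eta^2,\quad\omega_j=3^j\varepsilon_0,\quad\varepsilon_{j+1}=3\omega_j/v_j^2 .$$
Then $\varepsilon_{j+1}\le\varepsilon_j/2$, $\varepsilon_j\le\omega_j$, and $\varepsilon_j\le C\eta^2v_j^{-4/3}$ with $C$ absolute.

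The function $\phi_j(t)=\frac{v_j}2\operatorname{sech}^2(v_jt)$ is an even probability density with variance less than $v_j^{-2}$. Since $2v_jd_j\ge v_j^{2/3}/4$, we can choose $v_0$ so that, for all $j$,
$$\zeta_j:=\int_{|s|>d_j}\phi_j+\sup_{|s|\ge d_j}\big(\phi_j(s)+|\phi_j'(s)|\big)\le Cv_j^2e^{-2v_jd_j}\le\frac1{20v_j^2}.$$

Define residuals $\rho_j$ and corrections $g_j$ by
$$\rho_0(t)=1-(1-\varepsilon_0)\operatorname{sech}^2(\eta t),\qquad g_j=(\rho_j-\varepsilon_{j+1})\mathbf 1_{\{|t|\le1+5d_j\}},\qquad\rho_{j+1}=\rho_j-\phi_j*g_j .$$
We claim that
$$\rho_j\ge\frac{\varepsilon_j}2\text{ on }\mathbb R,\qquad\rho_j\le\frac{3\varepsilon_j}2\ \text{ and }\ |\rho_j''|\le\omega_j\ \text{ on }\{|t|\le1+8d_j\}. \tag{6}$$
For $j=0$, we have $\varepsilon_0\le\rho_0\le\varepsilon_0+\eta^2t^2$ and $|\rho_0''|\le2\eta^2$, which gives (6).

Assume (6) for $j$, and put $G=\rho_j-\varepsilon_{j+1}\ge0$. On $\{|t|\le1+8d_j\}$ we have $G\le2\varepsilon_j\le2\omega_j$. The mean value theorem and the bound on $G''$ give $|G'|\le5\omega_j$ there. Note also that $1+8d_{j+1}=1+4d_j$.

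For $|t|\le1+6d_j$, put $I(t)=\int_{|s|\le d_j}\phi_j(s)G(t-s)\,ds$. By Taylor's theorem and evenness of $\phi_j$,
$$|I(t)-G(t)|\le\frac{\omega_j}{2v_j^2}+2\omega_j\zeta_j .$$
We have $\phi_j*g_j(t)\le I(t)+2\omega_j\zeta_j$. If $|t|\le1+4d_j$, we also have $\phi_j*g_j(t)\ge I(t)$. Hence $\rho_{j+1}-\varepsilon_{j+1}=G-\phi_j*g_j$ is at least $-\varepsilon_{j+1}/3$ for $|t|\le1+6d_j$, and at most $\varepsilon_{j+1}/3$ for $|t|\le1+4d_j$.

For $|t|>1+6d_j$, we have $\phi_j*g_j(t)\le2\varepsilon_j\zeta_j\le\varepsilon_j/4$. Thus $\rho_{j+1}(t)\ge\varepsilon_j/4\ge\varepsilon_{j+1}/2$.

Finally, for $|t|\le1+4d_j$, two integrations by parts give
$$|(\phi_j*g_j)''(t)|\le\omega_j+14\omega_j\zeta_j\le2\omega_j.$$
So $|\rho_{j+1}''|\le3\omega_j$ there, and the induction is complete.

Let $j_*$ be the first index with $v_{j_*}>\Lambda$. By (6), each $g_j$ takes values in $[0,2\varepsilon_j]$, and
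$$(1-\varepsilon_0)\operatorname{sech}^2(\eta t)+\sum_{j<j_*}\phi_j*g_j(t)=1-\rho_{j_*}(t) \tag{7}$$
is at most $1$ on $\mathbb R$ and at least $1-C\Lambda^{-4/3}$ on $[-1,1]$.

**Step 2: individual spins.** Write $z=Lt$. We approximate $(1-\kappa)/2$ times (7), and then add a mirror copy of every spin. For the first term, use $\lfloor\frac{1-\kappa}2(1-\varepsilon_0)L^2/\eta^2\rfloor$ spins of slope $\eta/L$ and threshold $0$.

A spin of slope $v_j/L$ and threshold $La$ contributes $2v_jL^{-2}\phi_j(t-a)$ to $\chi$. Place one such spin each time the function
$$a\mapsto\frac{(1-\kappa)L^2}{4v_j}\int_{-\infty}^ag_j$$
first reaches a positive integer. This uses at most $2L^2\varepsilon_j/v_j$ spins. Their counting function differs from the displayed function by at most $1$. By integration by parts, the error in $\chi$ is at most the total variation of one spin's contribution, which is $2v_j^2/L^2$. These errors sum to $O(\Lambda^2/L^2)$.

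Including mirror copies, we have
$$\sum_iu_i^2\le1+4\sum_j\varepsilon_jv_j\le1+C\eta^2,$$
and there are at most $L^2(\eta^{-2}+C)$ spins. Choose $\eta$ small in terms of $\beta_0$, and then $c_0$ small in terms of $\eta$. ∎

### 4.2 Wells of equal mass

**Proposition 11.** *There are $c_1>0$ and $K_0\ge7$, depending only on $\beta$, such that the following holds for all integers $K\ge K_0$ and $n\ge K^3/c_1$. Some model with $J=uu^\top$, $|u|^2\le\beta$ and $\max_iu_i^2\le CK^2/n$ has both of these properties.*

*(i) There are disjoint sets $A_0,\dots,A_K\subset\{\pm1\}^n$, no two joined by an edge, with*
$$\frac1{2(K+1)}\le\pi(A_j)\le\frac2{K+1},\qquad\mathcal E_\pi(\mathbf 1_{A_j})\le ne^{-c_1n/K^3}\pi(A_j).$$

*(ii) $|\Phi'|\le C\sqrt n/K^2$ on an interval of length $c\sqrt n$.*

*Proof.* Let $\beta_0=(1+\beta)/2$, and take $L=c_0\sqrt n$ from Lemma 10. We choose a large absolute constant $W$, then $c_1$, and then $K_0$. Below, $o(1)$ denotes a quantity that tends to $0$ as $K\to\infty$, uniformly in $n$. The notation $\pm a$ denotes an error of size at most $a$.

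**The model.** Set
$$q=\lfloor c_1n/K^3\rfloor,\quad\ell=L/K,\quad u_*=W/\ell,\quad H=2qW,\quad\kappa=H/\ell^2 .$$
Choose $c_1\le1/2$ so that
$$Kqu_*^2\le c_1W^2/c_0^2\le\min\{1,\beta-\beta_0\}.$$
Then $c/K\le\kappa\le1/K$, $\kappa\ge K^2/L^2$ and $\ell^2\ge K$.

Apply Lemma 10 with $\Lambda=K^{7/8}$. Its error satisfies $E\le CK^{-1/6}\kappa$. Summing over the spins it provides, define
$$s(z)=\frac K2+\frac1{\kappa\ell}\Big(z-\sum_iu_i\tanh(u_i(z-a_i))\Big).$$
By symmetry, $s(0)=K/2$. Moreover, $s'\ge(1-o(1))/\ell$ everywhere, and $s'=(1+o(1))/\ell$ on $[-L,L]$. Thus $s$ has an inverse $z(s)$, which maps $[-1,K+1]$ into $[-L,L]$. We write $\Phi[s]=\Phi(z(s))$.

Let $\delta\in[-0.1,0.1]^K$, and put $\sigma_j=j-\frac12+\delta_j$. For each $1\le j\le K$, add $q$ spins of slope $u_*$ and threshold $z(\sigma_j)$. The model now has at most $n$ spins and satisfies both bounds on $u$. Since $2qu_*=\kappa\ell=H/\ell$,
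$$\Phi'(z(s))=\frac H\ell\big(\Sigma(s)-s\big),\qquad\Sigma(s)=\sum_{j=1}^K\frac{1+\tanh\big(u_*(z(s)-z(\sigma_j))\big)}2 . \tag{8}$$

**The shape of the wells.** Let $\Sigma_0(s)=\#\{j:\sigma_j<s\}$. On $[-1,K+1]$,
$$|\Sigma_0(s)-s|\le1,\qquad|\Sigma(s)-\Sigma_0(s)|\le\sum_je^{-W|s-\sigma_j|}.$$
The last sum is bounded, and $H/\ell\le C\sqrt n/K^2$, so (ii) follows from (8). The integral of that sum over a unit interval is $O(1/W)$. For large $W$ and $K_0$, we therefore have
$$\Phi[s]-\Phi[j]=H\Big(\int_j^s(\Sigma_0(t)-t)\,dt\pm0.001\Big)\qquad(0\le j\le K,\ |s-j|\le1). \tag{9}$$

Call $\{z:\Sigma_0(s(z))=j\}$ the $j$th *well*, and let $p_j$ be its probability under the law of $Z$. This well contains $\{|s-j|<0.4\}$, and inside it the integral in (9) equals $-(s-j)^2/2$. Outside $\{-1\le s\le K+1\}$, equation (8) shows that $\Phi$ decreases outward at rate at least $H/\ell$.

Integrating these bounds gives $p_j\le3\ell e^{\Phi[j]+0.001H}$. Restricting to $|s-j|\le0.04$ gives $p_j\ge\frac\ell{20}e^{\Phi[j]-0.002H}$. The part of the well with $|s-j|\ge0.3$ has mass at most $3\ell e^{\Phi[j]-0.044H}$. As $H\ge2W$ is large,
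$$\ln(p_j/\ell)=\Phi[j]\pm0.003H,\qquad\Pr\big(Z\in\text{well }j,\ |s(Z)-j|\ge0.3\big)\le e^{-H/25}p_j . \tag{10}$$

**Balancing the masses.** We have $\int_{j-1}^j(\Sigma_0(t)-t)\,dt=-\delta_j$. By (9) and (10),
$$\ln(p_j/p_{j-1})=H(-\delta_j\pm0.007).$$
This is a continuous function of $\delta$. It is positive when $\delta_j=-0.1$ and negative when $\delta_j=0.1$, whatever the other coordinates are. By the Poincaré–Miranda theorem, $K$ continuous functions on a box with these sign conditions have a common zero. Fix such a $\delta$. Then $p_j=1/(K+1)$ for every $j$.

**Returning to the spins.** Write $M(x)=\langle u,x\rangle$, so that $Z=M(X)+\xi$. Put
$$A_j=\{x:|s(M(x))-j|\le0.35\}.$$
A spin flip changes $M$ by at most $2\sqrt\beta=o(\ell)$. Hence no edge joins two of these sets.

If $|s(Z)-j|\le0.3$ and $|\xi|\le\ell/30$, then $X\in A_j$. Since $\ell^2\ge K$, we have $\Pr(|\xi|>\ell/30)=o(1/K)$. Together with (10), this gives the lower bound on $\pi(A_j)$.

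The event $|\xi|\le1$ is independent of $X$ and has probability at least $1/2$. On this event, $X\in A_j$ forces $Z$ into the $j$th well, which gives the upper bound on $\pi(A_j)$. If $X$ also has a neighbor outside $A_j$, then in addition $|s(Z)-j|\ge0.3$. By (10), the set $\partial A_j$ of such points satisfies
$$\pi(\partial A_j)\le4e^{-H/25}\pi(A_j)\le e^{-2q}\pi(A_j).$$
Since $\mathcal E_\pi(\mathbf 1_{A_j})\le n\,\pi(\partial A_j)$ and $2q\ge c_1n/K^3$, this proves (i). ∎

### 4.3 Proof of the lower bound

*Proof of Theorem 9.* Let $\pi$ consist of $r$ independent copies of the model in Proposition 11, each on $n'=\lfloor n/r\rfloor$ spins, together with $n-rn'$ free spins. The columns of $U$ have disjoint supports, so $\pi\in\mathcal I_n(r,\beta,0)$. The Rayleigh quotient of a product of functions of the different copies is the sum of their Rayleigh quotients.

For part 1, take $K=\lfloor(c_1n'/(6\ln T))^{1/3}\rfloor$. This is at least $K_0$ when $T\le e^{cn}$. Each $\mathbf 1_{A_j}$ has Rayleigh quotient at most $nT^{-6}\le T^{-2}$. Taking products gives $k=(K+1)^r$ disjoint sets $A$, no two joined by an edge, with
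$$\frac{2^{-r}}k\le\pi(A)\le\frac14,\qquad\mathcal E_\pi(\mathbf 1_A)\le\frac{\pi(A)}{4T}. \tag{11}$$
Hence $N_\pi(T)\ge k$.

For part 2, take $K=\lfloor(c_1n')^{1/3}\rfloor$ and consider one copy. By (ii), $|\Phi'|\le Cn^{-1/6}$ on an interval $I$ of length $c\sqrt n$. Let $w\le n^{1/6}$ exceed a large constant. For $[y-2w,y+2w]\subset I$, put
$$f=(1-|M-y|/w)_+.$$
The conditional variance $\operatorname{Var}(f\mid X_{\sim i})$ is at most $u_i^2/w^2$, and it vanishes unless $|M-y|\le w+2\sqrt\beta$. Thus
$$\mathcal E(f)\le\frac{2\beta}{w^2}\Pr(|Z-y|\le2w).$$
Given $Z=z$, the variable $M$ has mean $z+\Phi'(z)$ and variance at most $\beta$. Chebyshev's inequality gives
$$\mathbb Ef^2\ge\frac18\Pr(|Z-y|\le w/4).$$
The two probabilities are comparable, since $\Phi$ varies by $O(1)$ on $[y-2w,y+2w]$. So $f$ has Rayleigh quotient at most $C/w^2$.

Take $w=C'\sqrt T$ with $C'$ large, which is allowed when $T\le cn^{1/3}$. Spacing the centers $y$ by $4w$ gives at least $c\sqrt{n/T}$ functions with disjoint, nonadjacent supports and Rayleigh quotients below $1/(rT)$. Their products over the $r$ copies prove the claim. ∎

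## 5 Application: sample complexity of data-based initialization

**Theorem 12.** *Let $n^{4r+1}\le T\le e^{cn}$ and $k_*=(n/\ln T)^{r/3}$. For every $m\ge1$,*
$$c\min\{1,\sqrt{k_*/m}\}\le\sup_{\pi\in\mathcal I_n(r,\beta,b)}\mathbb E\operatorname{TV}(\hat\pi_mP_T,\pi)\le C\min\{1,\sqrt{k_*/m}\}.$$
*The same lower bound holds at every earlier time. At time $n^{4/3}$, the upper bound holds with $k_*$ replaced by $n^{r/3}(\ln n)^r$.*

*Proof.* For the upper bounds we use the eigenfunction expansion, as in [KLV24]. Let $f_1\equiv1,f_2,\dots$ be orthonormal eigenfunctions of $-\mathscr L$, with eigenvalues $\lambda_i$. For $i\ge2$ we have $\mathbb E[\hat\pi_m(f_i)^2]=1/m$. Therefore
$$\mathbb E\,\chi^2(\hat\pi_mP_t\,\|\,\pi)=\frac1m\sum_{i\ge2}e^{-2\lambda_it}\le\frac{N_\pi(t/n)-1+2^ne^{-2n}}m\le\frac{N_\pi(t/n)}m .$$
Both upper bounds follow from Theorem 3 and $\operatorname{TV}\le\frac12\sqrt{\chi^2}$.

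For the lower bound, take the model and the $k\ge ck_*$ sets in (11), and let $t\le T$. Jensen's inequality for the spectral measure of $\mathbf 1_A$ gives
$$\pi\big((P_t\mathbf 1_A)^2\big)\ge\pi(A)\,e^{-2t\mathcal E_\pi(\mathbf 1_A)/\pi(A)}\ge\pi(A)/2 .$$
Hence $v:=\operatorname{Var}_\pi(P_t\mathbf 1_A)\ge\pi(A)/4\ge c/k$.

The variable $S=m\big(\hat\pi_mP_t(A)-\pi(A)\big)$ is a sum of $m$ independent centered variables, each bounded by $1$ and with variance $v$. So $\mathbb ES^2=mv$ and $\mathbb ES^4\le mv(1+3mv)$. By Hölder's inequality,
$$\frac{\mathbb E|S|}m\ge\frac{(\mathbb ES^2)^{3/2}}{m(\mathbb ES^4)^{1/2}}\ge\frac v{\sqrt{1+3mv}}\ge\frac ck\min\{1,\sqrt{k/m}\}.$$
Summing over the $k$ disjoint sets gives the lower bound. ∎

## 6 Application to models with small couplings

**Theorem 13.** *Let $T\ge n^{4r}$ and $\theta\ge1$. Every $\pi\in\mathcal I_n(r,\beta,0)$ with $\max_iJ_{ii}\le\theta/n$ satisfies*
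$$N_\pi(T)\le C(\sqrt\theta\ln n)^r.$$
*If $\theta\le(n/\ln T)^{2/3}$, some such model has $N_\pi(T)\ge c\,\theta^{r/2}$.*

*Proof.* Since $|u_i|\le\sqrt{\theta/n}$, we can divide $\Omega$ into at most $C\theta^{r/2}$ cubes on which every $\langle u_i,z\rangle$ varies by at most $1/2$. For real $y$, the function $\zeta\mapsto\ln\cosh(y+\zeta)-\ln\cosh y$ is analytic on the closed complex unit disc and bounded there by an absolute constant. Truncate its Taylor series at degree $d=\lceil\log_2n\rceil$ and sum over the spins. This shows that on each cube, $\Phi$ is within $O(1)$ of a polynomial $Q$ of degree at most $d$.

By Sard's theorem, after adding an arbitrarily small linear function, we may assume that $Q$ has only nondegenerate critical points on each face of the cube. By Bézout's theorem, a face of dimension $j$ then has at most $(d-1)^j$ critical points. So the number of local maxima of $Q$ on the cube is at most
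$$\sum_{j=0}^r\binom rj2^{r-j}(d-1)^j=(d+1)^r .$$
A superlevel set of $Q$ in the cube is compact and has finitely many components, so each component contains a local maximum. Lemma 6 now applies with $D=O(1)$ and proves the upper bound.

The lower bound is trivial for bounded $\theta$, since $N_\pi(T)\ge1$. Otherwise, repeat the proof of Theorem 9(1) with the smaller value $K=\lfloor c\sqrt\theta\rfloor$. By Proposition 11, the resulting model has $J_{ii}\le CK^2/n\le\theta/n$. ∎

Combined with the first inequality in the proof of Theorem 12, this shows that $O((\ln n)^r/\varepsilon^2)$ samples and polynomial time suffice when $\theta=O(1)$. This covers Hopfield networks with $r$ binary patterns, at any fixed temperature and in any external field.

## References

[AGS85] D. Amit, H. Gutfreund, H. Sompolinsky. Spin-glass models of neural networks. *Phys. Rev. A* 32, 1985.

[AKV24] N. Anari, F. Koehler, T.-D. Vuong. Trickle-down in localization schemes and applications. *STOC*, 2024.

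[BB19] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276, 2019.

[BBI09] A. Bianchi, A. Bovier, D. Ioffe. Sharp asymptotics for metastability in the random field Curie–Weiss model. *Electron. J. Probab.* 14, 2009.

[BHM22] A. Bovier, F. den Hollander, S. Marello. Metastability for Glauber dynamics on the complete graph with coupling disorder. *Comm. Math. Phys.* 392, 2022.

[BP+22] L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347.

[CF90] B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica* 10, 1990.

[DMR20] L. Devroye, A. Mehrabian, T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.* 14, 2020.

[EKZ22] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182, 2022.

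[EN78] R. Ellis, C. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete* 44, 1978.

[GHKO25] W. Gay, W. He, N. Kocurek, R. O'Donnell. Sampling and identity-testing without approximate tensorization of entropy. arXiv:2506.23456.

[Gro81] L. Gross. Absence of second-order phase transitions in the Dobrushin uniqueness region. *J. Stat. Phys.* 25, 1981.

[HMRW24] B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.

[HS88] R. Holley, D. Stroock. Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115, 1988.

[KK22] N. Kashyap, M. Krishnapur. How many modes can a mixture of Gaussians with uniformly bounded means have? *Inf. Inference* 11, 2022.

[KLR22] F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.

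[KLV24] F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

[LP17] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[Mat91] J. Matoušek. Cutting hyperplane arrangements. *Discrete Comput. Geom.* 6, 1991.

[PS26] V. Paliy, Y. Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777.

[RV26] A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

[Yom85] Y. Yomdin. Global bounds for the Betti numbers of regular fibers of differentiable mappings. *Topology* 24, 1985.
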